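# DEBIASED NORMAL FRÉCHET DRIFT: MINIMAX ESTIMATION BELOW THE RECONSTRUCTION-BIAS FLOOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Normal Fréchet Drift (NFD) is the mean squared distance from a generator's outputs to a reference manifold. Its known error bound contains a reconstruction bias that does not decrease with the number $J$ of evaluated outputs. We show that this floor comes from scoring against a frozen set and can be overcome. Given $N$ references with a smooth density on an $m$-dimensional $C^\beta$ manifold, we construct a corrected estimator and determine the minimax root mean squared error for drifts of size at most $\delta$:
$$\delta^2J^{-1/2}+\delta\,N^{-\beta/m}\min(J,K)^{-\beta/(2\beta+m)}.$$
Here $K$ measures output diversity and need not be known. The last factor is a polynomial gain over the bound given by optimal manifold reconstruction. For $m\ge3$ the upper and lower bounds match up to constants. This holds from the reconstruction scale up to a constant drift when $\beta\ge3$, and on an explicit smaller range when $2\le\beta<3$. For diffuse outputs with $J=N$ and $\beta,m\ge3$, root-$N$ estimation is possible exactly when $\beta\ge(\sqrt5-1)m/4$.

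## 1 INTRODUCTION

Preference optimization can push a generator's outputs off the manifold learned in pretraining (Han et al., 2026). Anonymous (2026) measures this effect by $\mathrm{NFD}=\mathbb E\,d_{\mathcal M}^2(Z)$ and estimates it by the average squared distance of $J$ outputs to a frozen reconstruction. Theorem 3 of that paper bounds the mean squared error by
$$\frac{\operatorname{Var}[d^2_{\widehat{\mathcal M}}(Z)]}{J}+\big(2\sqrt{\mathrm{NFD}}\,\Gamma_P+\Gamma_P^2\big)^2, \tag{1}$$
where $\Gamma_P$ bounds the root mean squared distance error. The second term is a floor as $J$ grows. On a $C^\beta$ manifold, the best reconstruction error is $N^{-\beta/m}$ up to logarithms. This leaves a statistical question: *can drift be estimated more accurately than the manifold from which it is measured?*

The answer depends on how widely the outputs spread. Among many well-spread outputs, a few project unusually close to a held-out reference. These coincidences reveal the reconstruction error below the typical reference spacing. Reweighting them gives a correction that is noisy for one output but accurate on average.

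Two difficulties arise. Distance is a nonlinear function of the manifold, since the nearest point moves when the manifold does. Also, references are noiseless, so a lower bound must hide small perturbations inside the unknown geometry itself.

We make three contributions:

1. **An error bound below the floor.** A multiscale correction multiplies the optimal reconstruction term by $\min(J,K)^{-\beta/(2\beta+m)}$. It adapts to the drift size and to $K$ (Thm. 2).
2. **Matching lower bounds.** This gain is minimax optimal (Thm. 3). At the reconstruction scale, no frozen reconstruction obtains any gain (Prop. 1).
3. **A gain under bounded curvature.** For $\beta=2$ and drift of constant size, a second correction still improves the floor by a power of $\min(J,K)$, up to logarithms (Prop. 4).

## 2 RELATED WORK

Our analysis combines manifold estimation, noiseless integration, and bias correction.

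**Drift and manifold reconstruction.** The estimand and Eq. 1 are due to Anonymous (2026). Aamari & Levrard (2019) reconstruct $C^k$ manifolds with Hausdorff error $(\log N/N)^{k/m}$ and prove a lower bound $N^{-k/m}$. Inserting their reconstruction into the argument for Eq. 1 gives the best previous NFD guarantee known to us.

**Integration from random points.** For a known uniform design, Krieg et al. (2021) obtain the integration rate $N^{-\beta/m-1/2}$. We borrow their use of a random local radius to avoid logarithms. Delyon & Portier (2016) accelerate integration by dividing by an estimated design density. For an unknown target law, Holzmann & Meister (2024) estimate the mean of a regression function with bias $N^{-\beta/m}$, without smoothness of the design. These integration results concern linear functionals on a known Euclidean domain.

**Higher-order corrections.** Estimating the terms of a Taylor expansion is classical (Birgé & Massart, 1995). Our truncation of products of multiscale increments follows the idea of Smolyak (1963) and Robins et al. (2008). Close pairs with coarser polynomial corrections appear in recent work on residual variance (Aronow & Lopatto, 2026; Dobriban et al., 2026). Prop. 4 uses inverse-probability weights (Horvitz & Thompson, 1952).

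## 3 DEBIASED NORMAL FRÉCHET DRIFT

Fix the representation and the condition. We observe independent references $X_1,\dots,X_N\sim P_0$ and outputs $Z_1,\dots,Z_J\sim P$ in $\mathbb R^d$.

### 3.1 DEFINITION AND INTERPRETATION OF THE MODEL

Fix $1\le m<d$, $\beta\ge2$, $0<\gamma\le\beta$, and $\tau,L>0$. Put $\ell=\lceil\beta\rceil-1$. The $C^\beta$ norm bounds derivatives through order $\ell$ and the $(\beta-\ell)$-Hölder seminorm of those of order $\ell$.

Let $\mathfrak M$ consist of the nonempty compact $m$-dimensional submanifolds $\mathcal M\subset B(0,L)$ without boundary and with reach at least $\tau$ that have the following property. Inside each ball $B(x,\tau)$, $x\in\mathcal M$, the manifold is the graph over $x+T_x\mathcal M$ of a map with $C^\beta$ norm at most $L$.

The law $P_0$ lives on an unknown $\mathcal M\in\mathfrak M$. Its volume density is the restriction of an unknown $p$ with $\|p\|_{C^\gamma(\mathbb R^d)}\le L$ and $p\ge1/L$ on $\mathcal M$. No smoothness is imposed on $P$. Write $\pi$ for projection onto $\mathcal M$, and
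$$h=N^{-1/m},\qquad \Gamma=h^\beta,\qquad \mathrm{NFD}=\mathbb E\,d^2_{\mathcal M}(Z),\qquad \mathsf v=\operatorname{Var}[d^2_{\mathcal M}(Z)].$$

**Definition 1 (Output diversity).** For an integer $1\le K\le N$, the law $P$ has *diversity* $K$ if
$$P\{d_{\mathcal M}(Z)<\tau,\ \pi Z\in B(x,h)\}\le1/K\quad\text{for all }x\in\mathcal M.$$
The *effective evaluation size* is $n=\min(J,K)$.

Every law has diversity $1$. If the projected output law satisfies $\pi_\#P\le C_0P_0$, it has diversity of order $N$. We call such outputs *diffuse*.

**Tuning constants.** Fix $0<\varepsilon\le\frac1m-\frac1{2\beta+m}$ and set
$$\bar h=\Big(\frac{A\log N}{N}\Big)^{1/m},\quad \lambda=N^{-1/(2\gamma+m)},\quad t_0=\lambda^{\gamma/\beta},\quad \eta=N^\varepsilon h^{\beta-2},\quad k_0=\lceil1/\varepsilon\rceil.$$
The constant $A$ is large, and the radii $\Delta\ll\tau_0\ll\min(\tau,1)$ used below are small. These constants, and all constants $c,C$, depend only on the model parameters and $\varepsilon$ (and on $C_0$ for diffuse outputs). Throughout, $N$ exceeds a constant of the same kind.

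### 3.2 REFERENCE RECONSTRUCTION

The first $\lfloor N/2\rfloor$ references form the fit bank. Fix a sequence that is dense in $\mathfrak M$ for Hausdorff distance. Let $\widehat{\mathcal M}$ be its first member that passes within $\Gamma$ of every fit point and lies within $2\bar h$ of the fit bank. If there is none, use the first member.

No other choice of reconstruction would remove the floor.

**Proposition 1 (Every frozen reconstruction has a floor).** *Let $\tau$ be sufficiently small and $L$ sufficiently large. For any rule that maps the references to a nonempty closed set $\mathcal A$, there are a uniform $P_0$ in the model and a law $P$ of diversity $N$, with $d_{\mathcal M}(Z)\le\Gamma$ almost surely, such that for every $J$,*
$$\Big|\mathbb E\,\frac1J\sum_jd^2_{\mathcal A}(Z_j)-\mathrm{NFD}\Big|\ge c\Gamma^2.$$

App. B.1 gives the proof.

### 3.3 DEBIASED NFD ESTIMATION

From the remaining references, form disjoint banks $\mathcal B_0,\dots,\mathcal B_{k_0}$ with independent Poisson sizes of mean $N_0=N/(4k_0+4)$. If too few references remain, use no correction.

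**Choosing a scale.** Put $\hat\rho_j=d_{\widehat{\mathcal M}}(Z_j)$. Call $j$ *active* if $\hat\rho_j\le\min(2\Delta,1/\eta)$, and then let $a_j$ be the projection of $Z_j$ onto $\widehat{\mathcal M}$. Define
$$q_j=J^{-1}\#\{i\text{ active}:|a_i-a_j|\le4h\}.$$
Let $t_j$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ with
$$t_j\ge\max\{q_j^{1/(2\beta+m)},\ t_0,\ \eta\hat\rho_j\}. \tag{2}$$
Fix an active output $z$, drop its index, and write $t=2^{-Q}$, $r=th$, and $\nu=z-a$.

**Estimating local residuals.** Identify $T=T_a\widehat{\mathcal M}$ with $\mathbb R^m$, and let $\hat g$ be the graph map of $\widehat{\mathcal M}$ at $a$. Write a reference as $X=a+v_X+y_X$ with $v_X\in T$ and $y_X\perp T$. The sums below include only references with $|v_X|,|y_X|<\tau_0$.

For multi-indices $|\alpha|\le\ell$, let $\mathcal K^\alpha$ be the polynomials of degree at most $\ell$ dual to the monomials on the unit ball, extended by zero. Thus $\int\mathcal K^\alpha(u)u^{\alpha'}du=\mathbf 1\{\alpha=\alpha'\}$ for $|\alpha'|\le\ell$. Put $\mathcal K_s^\alpha(v)=s^{-m-|\alpha|}\mathcal K^\alpha(v/s)$ and
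$$\hat\varphi(v)=\max\Big\{\frac1L,\ \sum_{|\alpha|\le\ell}\frac{v^\alpha}{N_0}\sum_{X\in\mathcal B_0}\mathcal K^\alpha_\lambda(v_X)\Big\},$$
$$\hat G^i_\alpha(s)=\frac1{N_0}\sum_{X\in\mathcal B_i}\mathcal K^\alpha_s(v_X)\,\frac{|\nu-y_X+\hat g(v_X)|^2-|\nu|^2}{\hat\varphi(v_X)}.$$
For $0\le l\le Q$, form the vectors and increments
$$\hat b^i_l=\big(r^{|\alpha|-2}\hat G^i_\alpha(2^{-l}h)\big)_{1\le|\alpha|\le\ell},\qquad \xi^i_l=\hat b^i_l-\hat b^i_{l-1},\qquad \hat b^i_{-1}=0.$$

**Accounting for motion of the nearest point.** Let $\hat g_\ell$ be the degree-$\ell$ Taylor polynomial of $\hat g$ at $0$, and define
$$\Psi(b)=\min_{|u|\le1}\Big\{|u|^2+\frac{|\nu-\hat g_\ell(ru)|^2-|\nu|^2}{r^2}+\sum_{1\le|\alpha|\le\ell}b_\alpha u^\alpha\Big\}.$$
This known function is smooth near $0$ (App. B.3). The correction for $z$ is
$$\widehat C=\hat G^1_0(r)+r^2\sum_{k=2}^{k_0}\frac1{k!}\sum_{l_1+\dots+l_k\le Q}\nabla^k\Psi(0)[\xi^1_{l_1},\dots,\xi^k_{l_k}]. \tag{3}$$
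With $\operatorname{clip}$ denoting truncation to $[-1,1]$, our estimator is
$$\widehat{\mathrm{NFD}}=\frac1J\sum_{j=1}^J\hat\rho_j^2+\operatorname{clip}\Big(\frac1J\sum_{j\text{ active}}\widehat C_j\Big). \tag{4}$$

### 3.4 ERROR ANALYSIS

Write $\|\cdot\|_2$ for the root mean square over all samples. Outputs far from the manifold enter through
$$\mathcal T^2=\mathbb E\big[d_{\mathcal M}^2(Z)\,\omega(d_{\mathcal M}(Z))^2\big],\qquad \omega(\rho)=\begin{cases}\min(1,\eta\rho)^\beta,&\rho\le\Delta,\\(\log N)^{\beta/m},&\rho>\Delta.\end{cases}$$

**Theorem 2 (Debiased NFD estimation error).** *For every $P_0$ in the model, every $J\ge1$, and every $P$ of diversity $K$ with $\mathbb E\,d^4_{\mathcal M}(Z)<\infty$,*
$$\|\widehat{\mathrm{NFD}}-\mathrm{NFD}\|_2\le\sqrt{\frac{\mathsf v}J}+C\underbrace{\big(\sqrt{\mathrm{NFD}}\,\Gamma+\Gamma^2\big)}_{\text{reconstruction floor}}\underbrace{\Big(n^{-\frac\beta{2\beta+m}}+N^{-\frac\gamma{2\gamma+m}}\Big)}_{\text{gain}}+C\Gamma\mathcal T. \tag{5}$$
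*The last term can be omitted if, almost surely,*
$$d_{\mathcal M}(Z)\le\delta_{\max}:=\min\{\Delta,\ \eta^{-1}n^{-1/(2\beta+m)}\}.$$

We always have $\delta_{\max}\ge h$. For $\beta\ge3$, $\delta_{\max}$ equals the constant $\Delta$.

**Theorem 3 (Minimax rate).** *Let $m\ge3$ and $\gamma=\beta$, with $\tau$ sufficiently small and $L$ sufficiently large. Let $J\ge1$, $1\le K\le N$, and $\Gamma\le\delta\le\delta_{\max}$. Over all $P_0$ in the model and all $P$ of diversity $K$ with $d_{\mathcal M}(Z)\le\delta$ almost surely,*
$$\inf_{\widehat\Theta}\ \sup_{P_0,P}\ \|\widehat\Theta-\mathrm{NFD}\|_2\ \asymp\ \frac{\delta^2}{\sqrt J}+\delta\,N^{-\beta/m}\,n^{-\beta/(2\beta+m)}. \tag{6}$$
*The lower bound holds even for uniform $P_0$. If $J\le N$, the same statement with $n=J$ holds when diversity is replaced by $\pi_\#P\le C_0P_0$, for any sufficiently large fixed $C_0$.*

For $2<\beta<3$, choosing $\varepsilon<(\beta-2)/m$ makes $\eta$ a negative power of $N$. Thm. 2 then gives a polynomial gain throughout the tube of radius $\Delta$. The endpoint $\beta=2$ needs a different correction.

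**Proposition 4 (Constant drift under bounded curvature).** *Let $\beta=2$. There are $c>0$ and an estimator $\widehat\Theta$, depending on $K$, such that for every $P_0$ in the model and every $P$ of diversity $K$ with $d_{\mathcal M}(Z)\le\Delta$ almost surely,*
$$\|\widehat\Theta-\mathrm{NFD}\|_2\le\sqrt{\mathsf v/J}+C\Gamma(\log N)^4n^{-c}.$$

The proofs occupy Apps. B.2–B.7.

## 4 RATE COMPARISONS

**Comparison with reconstruction.** The previous guarantee has bias term $\sqrt{\mathrm{NFD}}\,\bar h^\beta+\bar h^{2\beta}$. The last two terms of Eq. 5 never exceed a constant multiple of this. Tab. 1 shows the improvement.

Table 1: **Error beyond the sampling term,** for $\beta,m\ge3$, $\gamma=\beta$, and $\Gamma\le\delta\le\Delta$.

| Outputs | Eq. 1 with optimal reconstruction | Minimax rate |
|---|---|---|
| Unrestricted, $K=1$ | $\delta(\log N/N)^{\beta/m}$ | $\delta N^{-\beta/m}$ |
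| Diversity $K\le J$ | $\delta(\log N/N)^{\beta/m}$ | $\delta N^{-\beta/m}K^{-\beta/(2\beta+m)}$ |
| Diffuse, $J\le N$ | $\delta(\log N/N)^{\beta/m}$ | $\delta N^{-\beta/m}J^{-\beta/(2\beta+m)}$ |

**Root-$N$ estimation.** Take the last row with $J=N$ and $\delta=\Delta$. The minimax error is $O(N^{-1/2})$ exactly when $\frac\beta m+\frac\beta{2\beta+m}\ge\frac12$, that is,
$$\beta\ge\frac{\sqrt5-1}4\,m\approx0.309\,m.$$
The reconstruction bound requires $\beta>m/2$. For $m=9$ and $\beta=3$, the error improves from $(\log N/N)^{1/3}$ to $N^{-1/2}$.

**Resolution.** The bias bound in Eq. 1 is small relative to NFD only when $\sqrt{\mathrm{NFD}}$ exceeds the reconstruction error. For $\gamma=\beta$ and drift at most $\delta_{\max}$, the corresponding term of Eq. 5 is relatively small once $\sqrt{\mathrm{NFD}}\gg\Gamma n^{-\beta/(4\beta+2m)}$.

## 5 DISCUSSION AND CONCLUSION

With a suitable correction, additional outputs reduce reconstruction error as well as sampling error. The gain continues until $J$ reaches the output diversity.

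Eq. 1 is conditional on the references and allows displaced anchors. Our bounds average over references sampled exactly on the manifold with a Hölder density. The selection of $\widehat{\mathcal M}$ is a theoretical device, and we make no computational or empirical claims. We do not determine the sharp rate for $m\le2$, for general $\gamma<\beta$, or for $\delta$ outside $[\Gamma,\delta_{\max}]$.

## REFERENCES

E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 47(1):177–204, 2019.

Anonymous. Normal Fréchet Drift: Measuring post-training departure from pretrained reference manifold. Under review at ICLR 2027, 2026.

P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

L. Birgé and P. Massart. Estimation of integral functionals of a density. *Annals of Statistics*, 23(1):11–29, 1995.

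B. Delyon and F. Portier. Integral approximation by kernel smoothing. *Bernoulli*, 22(4):2177–2208, 2016.

E. Dobriban, R. Mukherjee, J. M. Robins, and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

Y. Han, S. Liao, Y. Zhang, P. Wan, and T. Lin. Manifold drift in flow preference optimization: A root cause of reward hacking. arXiv:2608.20011, 2026.

H. Holzmann and A. Meister. Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494, 2024.

D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 47:663–685, 1952.

D. Krieg, E. Novak, and M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. arXiv:2108.02055, 2021.

J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.

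S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*, 148:1042–1045, 1963.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A NOTATION AND GEOMETRIC PRELIMINARIES

### A.1 NOTATION

For an output $z$, write $\rho=d_{\mathcal M}(z)$ and $\hat\rho=d_{\widehat{\mathcal M}}(z)$. The tuning constants satisfy
$$N^\varepsilon h\le N^{-1/(2\beta+m)}\le t_0,\qquad \bar h=o(\lambda),\qquad\lambda\le t_0,\qquad \eta\bar h^\beta=o(t_0),\qquad t_0^\beta\ge N^{-1/2}. \tag{7}$$
Hellinger distance is defined by $\mathsf H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. For probability measures, it dominates total variation and contracts under measurable maps, and its square is subadditive over products.

### A.2 GEOMETRIC PRELIMINARIES

**Coverage.** The graph and density assumptions give $cs^m\le P_0(B(x,s))\le Cs^m$ for $x\in\mathcal M$ and $s\le1$. Hence, for $s'\le s\le1$, the set $\mathcal M\cap B(x,s)$ is covered by $C(s/s')^m$ balls of radius $s'$ centered on $\mathcal M$.

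Let $\mathcal E$ be the event that every point of $\mathcal M$ is within $\bar h$ of the fit bank. A union bound over a net gives $\Pr(\mathcal E^c)\le\Gamma^4/N$ for large $A$. On $\mathcal E$, any member of the dense sequence within $\Gamma$ of $\mathcal M$ meets the requirements of Sec. 3.2. The selection therefore succeeds, and $d_H(\mathcal M,\widehat{\mathcal M})\le2\bar h$.

**Common charts.** On $\mathcal E$, take $a\in\widehat{\mathcal M}$ and $x\in\mathcal M$ with $|a-x|\le2\bar h$. For a unit vector $u\in T=T_a\widehat{\mathcal M}$ and $s=\sqrt{\bar h}$, the point $a+su$ is within $C\bar h$ of $\mathcal M$, and hence of $x+T_x\mathcal M$. The two tangent spaces thus make an angle $O(\sqrt{\bar h})$.

By the inverse function theorem, for a small constant $\tau_0$, both manifolds are graphs over $T$ inside the cylinder $\{a+v+y:|v|,|y|<\tau_0\}$. Their graph maps $g,\hat g$ have $C^\beta$ norm at most $C$ and Lipschitz constant at most $1/2$. Also $\hat g(0)=0$ and $\nabla\hat g(0)=0$. Put $w=g-\hat g$.

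If $\hat\rho\le2\Delta$ and $a$ is the projection of $z$ onto $\widehat{\mathcal M}$, then $|\pi z-a|\le5\Delta$. Hence $\pi z=a+v_*+g(v_*)$, where $v_*$ minimizes
$$F(v)=|v|^2+|\nu-g(v)|^2,\qquad F(v_*)=\rho^2. \tag{8}$$

**Test manifolds.** For lower bounds, fix a smooth closed hypersurface $\mathcal M_0\subset\mathbb R^{m+1}\subset\mathbb R^d$ containing $[-1,21]^m\times\{0\}$. Choose $N$ points $u_k\in10h\mathbb Z^m\cap[0,20]^m$. Call $u_k+h[-1,1]^m$ a *cell* and $u_k+h[-\frac12,\frac12]^m$ its *core*.

For smooth $f$ supported in the cells, obtain $\mathcal M_f$ by replacing the flat part with the graph of $f$. When $\|f\|_{C^\beta}$ is below a small constant, these manifolds have uniformly bounded charts and volume, and reach bounded below. Their uniform laws are therefore in the model for small $\tau$ and large $L$. Fix a cutoff $\chi\in C_c^\infty((-1,1)^m)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac34,\frac34]^m$.

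## B THEORETICAL RESULTS

### B.1 PROOF OF PROPOSITION 1

Take $f(u)=c_1\Gamma\sum_k\sigma_k\chi((u-u_k)/h)$ with independent uniform signs and small $c_1$. Let $P_0$ be uniform on $\mathcal M_f$, and let $U$ be uniform on the $N$ cores. Consider the outputs $Y=(U,f(U))$ and $Y'=(U,-f(U))$. Both have diversity $N$. Their distances to $\mathcal M_f$ are $0$ and $y_0=2c_1\Gamma$.

Put $s^2=\mathbb E\,d^2_{\mathcal A}(Y)$, averaging over signs as well. With probability at least a constant $q>0$, the graph over the cell of $U$ contains no reference. On this event, flipping that cell's sign preserves the likelihood of the references and exchanges $Y$ with $Y'$. On its complement, use $d_{\mathcal A}(Y')\le d_{\mathcal A}(Y)+y_0$. It follows that
$$\mathbb E\,d^2_{\mathcal A}(Y')\le s^2+\big(s+y_0\sqrt{1-q}\big)^2.$$
Either $s^2\ge cy_0^2$, or the right side is at most $(1-q/2)y_0^2$. Thus one of the two averaged biases has magnitude at least $c\Gamma^2$, and so does the bias for some choice of signs. □

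### B.2 LOCAL RECONSTRUCTION ERROR

Fix a small constant $c_0$. For $x\in\mathcal M$, let $H(x)$ be the least $s\in\{h,2h,4h,\dots\}$ such that every point of $\mathcal M\cap B(x,s)$ is within $c_0s$ of the fit bank.

**Lemma 5 (Local error).** *We have $\mathbb E[H(x)^k\mathbf 1_{\mathcal E}]\le C_kh^k$ for every $k>0$. On $\mathcal E$, $H(x)\le C\bar h$ and $d_H(\mathcal M,\widehat{\mathcal M})\le C\bar h^\beta$. Moreover, on $\mathcal E$, if $\hat\rho\le2\Delta$ and $H=H(\pi z)$, then*
$$\|w(H\,\cdot)\|_{C^\beta(B(0,1))}\le CH^\beta,\qquad|v_*|\le C\rho H^{\beta-1},\qquad|\rho-\hat\rho|\le CH^\beta. \tag{9}$$

*Proof.* The bound $H(x)\le C\bar h$ follows from the definition of $\mathcal E$. For $s=2^ih\le1$, cover $\mathcal M\cap B(x,s)$ by a bounded number of balls of radius $c_0s/2$. If $H(x)>s$, one of them has no fit point. Hence $\Pr(H(x)>s)\le Ce^{-cNs^m}$, which gives the moments.

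The graph over $B(v_*,H/2)$ lies in $B(\pi z,H)$. Thus every point of $B(v_*,H/2)$ is within $c_0H$ of the tangent coordinate of a fit point. At those coordinates $|w|\le2\Gamma\le2H^\beta$, so the degree-$\ell$ Taylor polynomial of $w$ at $v_*$ is $O(H^\beta)$ there.

By equivalence of norms on polynomials, moving a point of $B(v_*,H/2)$ by $c_0H$ changes this polynomial by at most $Cc_0$ times its supremum on that ball. For small $c_0$, the supremum is therefore $O(H^\beta)$. Consequently,
$$|\nabla^kw(v_*)|\le CH^{\beta-k},\qquad0\le k\le\ell.$$
Stationarity in Eq. 8 gives $v_*=\nabla g(v_*)^\top(\nu-g(v_*))$, so
$$|v_*|\le\rho\big(|\nabla\hat g(v_*)|+|\nabla w(v_*)|\big)\le C\rho\big(|v_*|+H^{\beta-1}\big).$$
Since $\rho\le3\Delta$ is small, $|v_*|\le C\rho H^{\beta-1}\le H$. Taylor's theorem now gives the first bound in Eq. 9. The third follows from $\hat\rho\le\rho+|w(v_*)|$ and $\rho\le\hat\rho+|w(0)|$. Applying it to points of either manifold gives the Hausdorff bound. □

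### B.3 FROM DISTANCE TO TAYLOR COEFFICIENTS

Work on $\mathcal E$ with an active output. Define
$$D=\hat\rho+H^\beta,\qquad\kappa=\frac{DH^\beta}{rh},\qquad G(v)=|\nu-w(v)|^2-|\nu|^2.$$
Eqs. 2 and 7 give $\eta D\le2t$. Since $h\le H\le C\bar h$,
$$\kappa=N^{-\varepsilon}(H/h)^\beta\,\frac{\eta D}t\le N^{-\varepsilon/2},\qquad DH^{\beta-1}\le\kappa r,\qquad r^2\kappa=DH^\beta t. \tag{10}$$
Let $G_\alpha=\partial^\alpha G(0)/\alpha!$. Eq. 9 and the product rule give, for $|v|\le H$,
$$|G(v)|\le CDH^\beta,\qquad|G_\alpha|\le CDH^{\beta-|\alpha|},\qquad\Big|G(v)-\sum_{|\alpha|\le\ell}G_\alpha v^\alpha\Big|\le CD|v|^\beta. \tag{11}$$
In particular, $b^*=(r^{|\alpha|-2}G_\alpha)_{1\le|\alpha|\le\ell}$ satisfies $|b^*|\le CDH^{\beta-1}/r\le C\kappa$.

**Lemma 6 (Polynomial expansion).** *Each derivative of $\Psi$ is uniformly bounded on a fixed neighborhood of $0$, and*
$$\Big|\rho^2-\hat\rho^2-G_0-r^2\sum_{k=2}^{k_0}\frac1{k!}\nabla^k\Psi(0)[b^*,\dots,b^*]\Big|\le CDH^\beta t^\beta.$$

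*Proof.* At $b=0$, the polynomial defining $\Psi$ is $|u|^2$ plus terms of degree at least two with coefficients $O(\Delta+r^2)$. For $|b|\le c$, its Hessian on the unit ball lies between $I$ and $3I$. Its minimizer is then unique, interior, and of norm at most $C|b|$. The implicit function theorem gives the derivative bounds. Also $\Psi(0)=0$ and $\nabla\Psi(0)=0$.

Compare
$$F(v)=|v|^2+|\nu-\hat g(v)|^2+G(v)+2\langle\hat g(v),w(v)\rangle$$
with
$$\widetilde F(v)=|v|^2+|\nu-\hat g_\ell(v)|^2+\sum_{|\alpha|\le\ell}G_\alpha v^\alpha.$$
The minimum of $\widetilde F$ on $|v|\le r$ is $\hat\rho^2+G_0+r^2\Psi(b^*)$. Its minimizer and $v_*$ both have norm at most $CDH^{\beta-1}\le\min(r,D)$. On the ball of that radius,
$$|F-\widetilde F|\le C\big\{(\hat\rho+|v|^2)|v|^\beta+D|v|^\beta+|v|^2H^\beta\big\}\le CDr^\beta+CD^2H^{3\beta-2}.$$
This is at most $CDH^\beta t^\beta$, because $H^{2\beta-2}\le H^\beta\le t_0^\beta$. The two minima differ by no more than this amount.

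Finally, the remainder in the Taylor expansion of $r^2\Psi(b^*)$ is at most $Cr^2\kappa^{k_0+1}\le CDH^\beta N^{-1/2}$. Eq. 7 completes the proof. □

### B.4 BIAS AND VARIANCE OF ONE CORRECTION

The banks run out of references with probability at most $e^{-cN}$. Because of clipping, supplying unlimited references changes Eq. 4 by an exponentially small amount in $\|\cdot\|_2$. We may therefore treat the banks as independent Poisson processes with intensity $N_0P_0$.

Condition on the outputs and on a fit bank in $\mathcal E$. In each bank, the coordinates $v_X$ have intensity $N_0\varphi$, where
$$\varphi(v)=p(a+v+g(v))\sqrt{\det\big(I+\nabla g(v)^\top\nabla g(v)\big)}\in[1/L,C].$$
Set $\Lambda=1+t_0^{-\beta}\sup_{|v|\le\lambda}|\varphi/\hat\varphi-1|$. Let $\mathbb E'$ denote expectation after also conditioning on $\mathcal B_0$.

**Lemma 7 (One correction).** *Whenever $\hat\rho\le2\Delta$, each moment of $\Lambda$ over $\mathcal B_0$ is bounded by a constant. For an active output,*
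$$|\mathbb E'\widehat C-(\rho^2-\hat\rho^2)|\le CDH^\beta\Lambda^{k_0}t^\beta,\qquad(\mathbb E'\widehat C^2)^{1/2}\le CDH^\beta\Lambda^{k_0}t^{-m/2}.$$

*Proof.* **Density.** On $|v|\le\lambda$ we have $|\nabla g|\le C(H^{\beta-1}+\lambda)\le C\lambda$. Replacing $g$ by its degree-$\ell$ Taylor polynomial changes $\nabla g$ by $O(\lambda^{\beta-1})$, so it changes the determinant by $O(\lambda^\beta)$. After this replacement in the determinant, $\varphi$ has bounded $C^\gamma$ norm. Thus $\varphi$ is within $C\lambda^\gamma$ of a polynomial of degree at most $\ell$ on this ball.

Before truncation at $1/L$, the bias of $\hat\varphi$ is therefore $O(\lambda^\gamma)$. Its coefficients in the basis $(v/\lambda)^\alpha$ are Poisson sums with $k$th cumulants $O((N\lambda^m)^{1-k})$. Their centered $L^k$ norms are $O((N\lambda^m)^{-1/2})=O(\lambda^\gamma)$. Truncation cannot increase the error, and $\lambda^\gamma=t_0^\beta$. This proves the first claim.

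**Coefficients.** For $r\le s\le h$, we have $\mathbb E'\hat G^i_\alpha(s)=\int\mathcal K^\alpha_sG\varphi/\hat\varphi$. The conditional variance is $N_0^{-1}\int(\mathcal K^\alpha_sG/\hat\varphi)^2\varphi$. Using Eq. 11, $t_0\le s/h$, and $Ns^m=(s/h)^m$, we obtain
$$\begin{aligned}|\mathbb E'\hat G^i_\alpha(s)-G_\alpha|&\le CDH^\beta\Lambda\,s^{-|\alpha|}(s/h)^\beta,\\(\mathbb E'\hat G^i_\alpha(s)^2)^{1/2}&\le CDH^\beta s^{-|\alpha|}(s/h)^{-m/2}.\end{aligned} \tag{12}$$
Taking $\alpha=0$ and $s=r$ handles the first term of Eq. 3.

**Products.** Put $\mu_l=\mathbb E'\xi^i_l$ for $l\le Q$ and $\mu_{Q+1}=b^*-\mathbb E'\hat b^i_Q$, so that $b^*=\sum_{l=0}^{Q+1}\mu_l$. For $|\alpha|\ge1$ and $s\ge r$, we have $r^{|\alpha|-2}s^{-|\alpha|}\le1/(rs)$. Eq. 12 then gives
$$|\mu_l|\le C\Lambda\kappa\,2^{-l(\beta-1)},\qquad(\mathbb E'|\xi^i_l|^2)^{1/2}\le C\kappa\,2^{l(m/2+1)}.$$
Expand $\nabla^k\Psi(0)[b^*,\dots,b^*]$ in the $\mu_l$. The banks are independent, so the order-$k$ sum in Eq. 3 is unbiased for the terms with $l_1+\dots+l_k\le Q$. After multiplication by $r^2$, the omitted terms total at most
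$$Cr^2(Q+2)^k(\Lambda\kappa)^kt^{\beta-1}=CDH^\beta\Lambda^kt^\beta\,(Q+2)^k\kappa^{k-1}.$$
Again by independence, the retained terms have conditional root mean square at most
$$Cr^2(Q+2)^k\kappa^kt^{-m/2-1}=CDH^\beta t^{-m/2}\,(Q+2)^k\kappa^{k-1}.$$
Since $Q\le C\log N$, Eq. 10 gives $(Q+2)^k\kappa^{k-1}\le C$ for $2\le k\le k_0$. Summing over $k$ and applying Lemma 6 proves the result. □

### B.5 PROOF OF THEOREM 2

The oracle average $J^{-1}\sum_j\rho_j^2$ has root mean squared error $\sqrt{\mathsf v/J}$. We bound its distance from Eq. 4.

**Failure of coverage.** We always have $|\rho_j-\hat\rho_j|\le2L$. The event $\mathcal E^c$ is independent of the outputs, so it contributes at most $C(1+\mathrm{NFD})\Gamma^4/N$ to the mean square. This is absorbed by Eq. 5. From now on we work on $\mathcal E$.

**Active outputs.** The target $J^{-1}\sum_{j\text{ active}}(\rho_j^2-\hat\rho_j^2)$ lies in $[-1,1]$, so clipping can only help. Given $\mathcal B_0$, the correction $\widehat C_j$ depends only on bank points in $B(a_j,2h)$. Corrections with $|a_i-a_j|>4h$ are therefore conditionally independent. Bounding each remaining covariance by the mean of the two variances gives
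$$\operatorname{Var}'\Big(\frac1J\sum_{j\text{ active}}\widehat C_j\Big)\le\frac1J\sum_{j\text{ active}}q_j\,\mathbb E'\widehat C_j^2.$$
By Eq. 2, $q_jt_j^{-m}\le t_j^{2\beta}$. Combine this with Lemma 7, apply Jensen's inequality to the squared bias, and integrate over $\mathcal B_0$. The mean squared error of the average correction, given the fit bank and outputs, is at most
$$\frac CJ\sum_{j\text{ active}}D_j^2H_j^{2\beta}t_j^{2\beta}. \tag{13}$$

For active $j$, Eqs. 9 and 10 give $|a_j-\pi Z_j|\le C(\kappa_jr_j+H_j^\beta)\le h$. Hence
$$q_j\le q_j^\circ:=J^{-1}\#\{i:\rho_i<\tau,\ |\pi Z_i-\pi Z_j|\le6h\}.$$
Set $q_j^\circ=0$ when $\rho_j\ge\tau$. This quantity depends only on the outputs. Diversity and the covering bound give $\mathbb E[q_j^\circ\mid Z_j]\le1/J+C/K\le C/n$. Since $\eta|\hat\rho_j-\rho_j|\le t_0$, we also have
$$t_j^{2\beta}\le C\big\{(q_j^\circ)^{2\beta/(2\beta+m)}+t_0^{2\beta}+\omega(\rho_j)^2\big\}.$$
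Now $D_j\le C(\rho_j+H_j^\beta)$. Integrate Eq. 13 over the fit bank using Lemma 5, and then apply Jensen's inequality to $q_j^\circ$ given $Z_j$. The result is at most
$$C\Gamma^2\,\mathbb E\Big[(\rho+\Gamma)^2\big\{n^{-2\beta/(2\beta+m)}+t_0^{2\beta}+\omega(\rho)^2\big\}\Big]. \tag{14}$$

**Inactive outputs.** If $\hat\rho_j>2\Delta$, then $\rho_j>\Delta$ and $|\rho_j^2-\hat\rho_j^2|\le C\rho_j\bar h^\beta\le C\Gamma\rho_j\omega(\rho_j)$. Otherwise $\eta\hat\rho_j>1$, so $\omega(\rho_j)\ge2^{-\beta}$, while Eq. 9 gives $|\rho_j^2-\hat\rho_j^2|\le C(\rho_j+H_j^\beta)H_j^\beta$. By Lemma 5, both cases contribute at most Eq. 14 to the mean square.

Finally, $\omega(\rho)\le t_0^\beta$ when $\rho\le\Gamma$, and $\rho+\Gamma\le2\rho$ otherwise. Taking square roots in Eq. 14 proves Eq. 5. If $\rho\le\delta_{\max}$ almost surely, then $\mathcal T\le\sqrt{\mathrm{NFD}}\,n^{-\beta/(2\beta+m)}$, which proves the last assertion. □

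### B.6 PROOF OF THEOREM 3

The upper bounds follow from Thm. 2, since $\mathsf v\le\delta^4$, $\Gamma\le\delta$, and $n\le N$. For the lower bounds we compare two mixtures of models (see Tsybakov, 2009, Ch. 2).

**Sampling term.** Use $\mathcal M_0$ and $Z=(U,\delta B)$. Here $U$ is uniform on the cores, and $B$ is an independent Bernoulli variable with mean $\frac12$ or $\frac12+\frac1{4\sqrt J}$. The two experiments have bounded Kullback–Leibler divergence, and their NFD values differ by $\delta^2/(4\sqrt J)$. Le Cam's two-point bound gives the first term of Eq. 6.

**Two mixtures.** For a small constant $c_2$, put
$$t=\big\lceil(n/c_2)^{1/(2\beta+m)}\big\rceil^{-1},\qquad r=th,$$
and divide each core into subcubes of side $r$. If $K\le J$, use $K$ cells and select one subcube in each. If $J<K$, or for the diffuse class, use all $N$ cells and select all their subcubes. Let $o_i$ be the centers of the selected subcubes.

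Let $\Pi$ be the law of independent variables $(\theta_\alpha)_{\alpha\in\mathbb N_0^m}$, each with density $\cos^2(\pi x/2)$ on $[-1,1]$. Define
$$\zeta_\theta(x)=\chi(x)\sum_\alpha2^{-|\alpha|}\theta_\alpha x^\alpha.$$
Its derivatives through order $\ell+1$ are bounded by $C\|\theta\|_\infty$. Draw independent $\theta^k\sim\Pi$ for the cells in use and independent uniform signs $\sigma_i$ for the selected subcubes. Fix a nonzero $\psi\ge0$ in $C_c^\infty((-\frac12,\frac12)^m)$. For $\epsilon\in[-1,1]$, set
$$f_\epsilon(u)=c_1\Gamma\sum_k\zeta_{\theta^k}\Big(\frac{u-u_k}h\Big)+\epsilon c_1r^\beta\sum_i\sigma_i\psi\Big(\frac{u-o_i}r\Big).$$
Within each sum the supports are disjoint. For small $c_1$, the function $f_\epsilon$ is admissible in App. A.2, with $|f_\epsilon|\le\Gamma/4$ and $|\nabla f_\epsilon|\le h^{\beta-1}$.

The hypotheses are $\epsilon=\pm1$. References are uniform on $\mathcal M_{f_\epsilon}$. An output is $Z=(U,\sigma_I\delta/2)$, where $I$ is a uniformly chosen selected subcube and $U$ is uniform in it. In either design, the $J$ outputs visit at most $n$ subcubes.

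We have $d_{\mathcal M}(Z)\le\delta$. The nearest point $(u,f_\epsilon(u))$ satisfies
$$u-U=(\sigma_I\delta/2-f_\epsilon(u))\nabla f_\epsilon(u),\qquad|u-U|\le\delta h^{\beta-1}\le CN^{-\varepsilon}r, \tag{15}$$
where we used $\delta\le\delta_{\max}$. It lies over the same cell as $U$, so $P$ has the required diversity. For each sign, Eq. 15 expresses $U$ as a $C$-Lipschitz function of $u$. When all subcubes are used, $U$ has bounded density, and hence $\pi_\#P\le C_0P_0$.

We may assume that $n$ exceeds any fixed constant $n_0$. Indeed, raising $J$ and $K$ to at least $n_0$ makes the problem easier and changes Eq. 15 and the second term of Eq. 6 only by constants.

**Separation.** Differentiating the minimum that defines the distance, and using Eq. 15, gives
$$-\partial_\epsilon d^2_{\mathcal M_{f_\epsilon}}(Z)=2\big(\sigma_I\delta/2-f_\epsilon(u)\big)\partial_\epsilon f_\epsilon(u)\ge c_1\delta r^\beta\Big\{\tfrac12\psi\Big(\frac{U-o_I}r\Big)-CN^{-\varepsilon}\Big\}.$$
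Integrating over $Z$ and $\epsilon$ shows that the prior means of NFD under the two hypotheses differ by at least $c\delta\Gamma t^\beta$.

Under either hypothesis, NFD is an average of at least $n$ independent cell contributions, each within $\delta\Gamma$ of $\delta^2/4$. Its prior standard deviation is at most $\delta\Gamma/\sqrt n$. Since $t^\beta\sqrt n\to\infty$, for $n\ge n_0$ it lies within a quarter of the gap of its prior mean with probability at least $0.99$.

It now suffices to show that the two data laws have total variation distance at most $1/2$. An estimator with error below a small multiple of $\delta\Gamma t^\beta$ would then give an impossibly accurate test.

**Reduction to one cell.** Replace the references by a Poisson process with intensity $\iota N$ times volume, where $\iota=2/\operatorname{vol}(\mathcal M_0)$. Its mean size is at least $2N$, so it supplies $N$ independent uniform references except with probability $e^{-cN}$.

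Condition on the outputs and on $\epsilon\sigma_i$ for every unvisited subcube. These variables have the same law under both hypotheses and are independent of the $\theta^k$. The cells are now independent, and the process outside them has the same law under both hypotheses.

Rescale one cell to $\Omega=[-1,1]^m$, and let $E$ be the union of its visited subcubes. We observe locations $\mathbf x=(x_1,\dots,x_k)$ and heights $\zeta_\theta(x_i)+e^\pm(x_i)$. The fixed functions $e^\pm$ agree outside $E$ and satisfy $|e^\pm|\le Ct^\beta$ and $|\nabla e^\pm|\le Ct^{\beta-1}$. Given $\theta$, the locations have intensity $\iota\mathcal J^\pm_\theta$, where
$$\mathcal J^\pm_\theta=\sqrt{1+c_1^2h^{2\beta-2}|\nabla(\zeta_\theta+e^\pm)|^2}.$$
We claim that the two observation laws for this cell satisfy
$$\mathsf H^2\le Ct^{2\beta}|E|. \tag{16}$$
The volumes $|E|$ sum to at most $nt^m$. Given the claim, the total squared Hellinger distance is at most $Cnt^{2\beta+m}\le Cc_2$, and a small $c_2$ finishes the proof.

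**Comparing locations.** Let $\mathbb Q$ be the Poisson law with constant intensity $\iota$ on $\Omega$. The joint law $\mathbb P^\pm$ of $(\mathbf x,\theta)$ has density
$$\mathcal L^\pm(\mathbf x,\theta)=e^{-\iota\int_\Omega(\mathcal J^\pm_\theta-1)}\prod_i\mathcal J^\pm_\theta(x_i)$$
with respect to $\mathbb Q\otimes\Pi$. Since $h^{2\beta-2}\le t$, we have $|\mathcal J^+_\theta-\mathcal J^-_\theta|\le Ct^\beta\mathbf 1_E$. The squared Hellinger distance between Poisson laws is at most that between their intensities. Hence
$$\mathsf H^2(\mathbb P^+,\mathbb P^-)\le Ct^{2\beta}|E|. \tag{17}$$

**Absorbing the heights into the geometry.** Define a finitely supported sequence $\vartheta=\vartheta(\mathbf x)$ by the polynomial identity
$$\sum_\alpha2^{-|\alpha|}\vartheta_\alpha x^\alpha=\sum_{i:x_i\in E}(e^+-e^-)(x_i)\prod_{j\ne i}\frac{\langle x-x_j,\,x_i-x_j\rangle}{|x_i-x_j|^2}.$$
Since $\chi=1$ on $E$, we have $\zeta_\vartheta(x_i)=(e^+-e^-)(x_i)$ at every observed location. The sum of absolute polynomial coefficients weighted by $2^{|\alpha|}$ is submultiplicative, so
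$$\|\vartheta\|_1\le Ct^\beta\sum_{i:x_i\in E}\prod_{j\ne i}\frac C{|x_i-x_j|}. \tag{18}$$
Let $S(\mathbf x,\theta)=(\mathbf x,\theta+\vartheta(\mathbf x))$. The observation made from $(\mathbf x,\theta)$ under $+$ equals the one made from $S(\mathbf x,\theta)$ under $-$. The Hellinger distance between the observation laws is therefore at most
$$\mathsf H(\mathbb P^+,\mathbb P^-)+\mathsf H(S_\#\mathbb P^-,\mathbb P^-).$$

Fix $\mathbf x$ with $k$ points. On $\|\theta\|_\infty\le2$, the function $\sqrt{\mathcal L^-(\mathbf x,\cdot)}$ is bounded by $C^{k+1}$ and is $C^{k+1}$-Lipschitz for the supremum norm. The square root of the one-dimensional prior density has a square-integrable weak derivative on $\mathbb R$. Translating $\Pi$ by $\vartheta$ thus moves it by at most $C\|\vartheta\|_1$ in Hellinger distance.

By the triangle inequality, when $\|\vartheta\|_1\le1$, the measure $\mathcal L^-(\mathbf x,\cdot)\Pi$ and its translate are within Hellinger distance $C^{k+1}\|\vartheta\|_1$. When $\|\vartheta\|_1>1$, the same bound follows from their total masses. Using Eq. 18, Cauchy–Schwarz, and $k\le2^k$, we obtain
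$$\begin{aligned}\mathsf H^2(S_\#\mathbb P^-,\mathbb P^-)&\le Ct^{2\beta}\,\mathbb E_{\mathbb Q}\sum_{i:x_i\in E}\prod_{j\ne i}\frac C{|x_i-x_j|^2}\\&=Ct^{2\beta}\iota\int_E\exp\Big\{\iota\int_\Omega\Big(\frac C{|x-y|^2}-1\Big)dy\Big\}dx.\end{aligned}$$
The equality follows by summing over the Poisson number of points. The inner integral is uniformly bounded because $m\ge3$. Together with Eq. 17, this proves Eq. 16. □

### B.7 PROOF OF PROPOSITION 4

Use the same reconstruction and density estimate. On $\mathcal E$, every output has $\hat\rho\le2\Delta$. Fix one output. For small $\Delta$, Lemma 5 gives $|v_*|\le\bar h$.

For $t\in(0,1]$ to be chosen, tile a cube of side $O(\bar h)$ containing $B(0,\bar h)$ by boxes of side $r=th$. There are at most $Ct^{-m}\log N$ boxes. On this cube, $\nabla F$ is Lipschitz, $I\preceq\nabla^2F\preceq3I$ almost everywhere, and $|F-\hat\rho^2|\le C\bar h^2$.

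**A local certificate for the minimum.** Draw an independent uniform point $U_x$ in each box $x$. Call two boxes *neighbors* if their distance is at most $14\sqrt m\,r$. A box *wins* if $F(U_x)<F(U_y)$ for all its other neighbors $y$. Ties have probability zero, so the overall minimizer wins.

Suppose $s=|U_x-v_*|\ge7\sqrt m\,r$. By strong convexity, moving $U_x$ toward $v_*$ by $7\sqrt m\,r$ lowers $F$ by at least $\frac72\sqrt m\,rs$. Replacing the new point by the random point of its box raises $F$ by at most $3\sqrt m\,rs$. That box is a neighbor, so $x$ does not win.

Every winner therefore has $|U_x-v_*|<7\sqrt m\,r$. Two winners would be neighbors, so exactly one box wins, and
$$\sum_x\mathbb E\big[(F(U_x)-\hat\rho^2)\mathbf 1\{x\text{ wins}\}\big]=\rho^2-\hat\rho^2+O(r^2). \tag{19}$$

**Estimating the sum.** Each summand involves at most $k_1=k_1(m)$ boxes. Use $k_1$ correction banks in place of $k_0$, and assign a different bank to each box of the summand. Sum its integrand over all tuples having one reference in each box, taken from the assigned bank. Give each reference the weight $(N_0r^m\hat\varphi(v_X))^{-1}$. The integrand is observable because $F(v_X)=|z-X|^2$. Let $\widehat C$ be the total over $x$. Use Eq. 4 with these corrections for all outputs with $\hat\rho_j\le2\Delta$.

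The mean $\mathbb E'\widehat C$ is the left side of Eq. 19 with at most $k_1$ factors $\varphi/\hat\varphi\le C$ inserted in each summand. Exactly one box wins, so the bias is at most $C\bar h^2(t^2+\Lambda t_0^2)$. Within each summand, the box counts are independent Poisson variables with mean at most $Ct^m$. Hence
$$(\mathbb E'\widehat C^2)^{1/2}\le C\bar h^2(\log N)\,t^{-m-mk_1/2}.$$

Two corrections are conditionally independent unless the projections of their outputs onto $\mathcal M$ are within $C\bar h$. By diversity and covering, the expected fraction of such pairs is at most $C(\log N)/n$. The covariance argument of App. B.5 bounds the error beyond sampling by
$$C\bar h^2\Big\{t^2+N^{-\gamma/(2\gamma+m)}+(\log N)^{3/2}\,t^{-m-mk_1/2}\,n^{-1/2}\Big\}.$$
Choose $t=n^{-1/(4+2m+mk_1)}$. Since $n\le N$ and $\bar h^2\le C\Gamma(\log N)^2$, this proves the proposition. □
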